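# Event-Triggered Identification Capacity of the Discrete-Time Poisson Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification (ID) has been proposed for event-driven molecular communication, but its standard model tells the receiver when the signal starts. We remove this assumption for the discrete-time Poisson channel under peak and average power constraints. A receiver watches $e^{n\alpha}$ slots for an event of one type. Meanwhile, up to $e^{n\eta}$ other events occur on average, $0<\eta<\alpha$, at Poisson times and with types independent of the times. Each event triggers a signal of $n$ slots from a separate sender. A sender has local randomness of rate $\rho$ and a clock with $e^{nb}$ readings, $b\le\alpha$, accurate to one tick. We prove that the double exponential ID capacity per signal slot is $[b+\min\{\rho,G\}-\eta]^+$ if $G>0$ and zero if $G<0$, where $G$ is a single-letter quantity. A sliding-window receiver achieves it, and the strong converse holds for all receivers. In particular, deterministic senders with clocks and no feedback can reach double exponential rates above the Shannon capacity. We also treat isolated events, time-varying traffic and the Gaussian channel.

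## I. Introduction

In many proposed applications of molecular communication (MC), a sender is silent almost all the time. It releases molecules when something happens, for example when it meets a biomarker. A receiver counts molecules and must react to one kind of event, for example by releasing a drug. It must not react to background molecules or to the many events that concern other receivers. The usual model of such a counting receiver is the discrete-time Poisson channel (DTPC).

Labidi, Deppe and Boche [1] proposed to describe these systems by the ID paradigm of Ahlswede and Dueck [2], in which the receiver only tests whether one particular message was sent. They showed that randomized ID codes for the DTPC can have $\exp(e^{nR})$ messages for rates $R$ up to the Shannon capacity $C$. Deterministic codes have only $\exp(Rn\ln n)$ messages [3], with optimal constant $R=1/2$ [4]. Since a nanomachine may lack a source of randomness, [1] asks which resources could replace it. Feedback was later studied in [5], and secrecy in [6].

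In the standard ID model, exactly one message is sent, in a block known to the receiver. An event-triggered receiver faces a different problem, because it does not know when, or whether, its event will occur. For message transmission, unknown starting times in an exponentially long horizon were introduced by Tchamkerten, Chandar and Wornell [7]. The detection threshold was found in [8], capacity formulas were given in [9], [10], and exponentially many senders were considered in [11]. We know of no corresponding theorem for identification.

In this work, we determine the ID capacity when the event time is unknown and exponentially many foreign events pass by. Three effects appear.

1. The traffic of foreign events is limited by a sharp threshold. Beyond it, no positive rate is possible.
2. If the types of foreign events are independent of their times, the times act as common randomness. A clock then adds its full rate to the capacity. It is known that common randomness helps identification [12]. Here it comes from the events themselves, which answers the question of [1] without feedback or a random source.
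3. If the composition of the traffic may vary arbitrarily in time, the clock gives no gain.

The main difficulty is the converse with traffic. The usual argument finds two messages with nearly equal output distributions [13]–[15]. It does not give the right bound here, since a code already fails when two messages overlap in an exponentially small part. We instead construct, for a typical receiver, a mixture of foreign events that masks its own event. The mixture is obtained by resampling the message from a posterior distribution (Lemma 10).

*Outline:* Section II gives the models and the results. Section III contains the proofs, and Section IV lists what remains open.

*Notation:* Logarithms are natural. We write $[N]=\{1,\dots,N\}$ and $[v]^+=\max\{v,0\}$. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$, and $PW$ is the output distribution of the channel $W$ under the input distribution $P$. Terms $o(1)$ and $O(\cdot)$ refer to $n\to\infty$ and are uniform over codes.

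## II. System Models and Main Results

The DTPC with dark current $\lambda_0\ge0$ is
$$W(y|x)=e^{-(x+\lambda_0)}\frac{(x+\lambda_0)^y}{y!},\qquad y=0,1,2,\dots$$
We write $W^n$ for its memoryless extension and $W_0=W(\cdot|0)$. Fix finite $P_{\max},P_{\rm avg}>0$. A word $x=(x_1,\dots,x_n)$ is *admissible* if $0\le x_t\le P_{\max}$ for all $t$ and $\sum_t x_t\le nP_{\rm avg}$.

Fix $0<\eta<\alpha$, $0\le b\le\alpha$ and $0\le\rho\le\infty$, and put
$$A=\lceil e^{n\alpha}\rceil,\qquad K=e^{n\eta},\qquad B=\lceil e^{nb}\rceil,\qquad \kappa=K/A .$$
An event has a type $i\in[N]$ and a time $t\in[A]$.

*Senders.* Time $t$ lies in the epoch $k(t)=\lceil tB/A\rceil\in[B]$. The sender that sees an event at time $t$ obtains a clock reading $T\in[B]$. The conditional law of $T$ given $t$ is fixed and arbitrary, subject to $|T-k(t)|\le1$. The sender draws an admissible word from a distribution $Q(\cdot|i,T)$ and releases it in the slots $t,\dots,t+n-1$, which we call *frame* $t$. Senders of different events read their clocks and draw their words independently.

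*Traffic.* A *traffic* for receiver $j$ is a vector $m\ge0$ with $\sum_i m_i\le1$ and $m_j=0$. The numbers of events of type $i$ at time $t$ are independent Poisson variables with means $\kappa m_i$. We call these events *foreign*. Their expected total number is at most $K$.

*Output.* The receiver observes the slots $1,\dots,A+n-1$. Given all released words, the counts are independent and Poisson. The mean in a slot is $\lambda_0$ plus the sum of the intensities released in it. Signals may therefore collide.

**Definition 1.** An $(n,N,\lambda_1,\lambda_2)$ event-triggered ID code consists of distributions $Q(\cdot|i,k)$, each supported on at most $e^{n\rho}$ admissible words, and sets $\mathcal D_1,\dots,\mathcal D_N$ of output sequences. For every $j$ and every traffic for $j$, the following must hold.

1. If one event of type $j$ is added to the traffic at an independent uniform time $\nu\in[A]$, the output lies outside $\mathcal D_j$ with probability at most $\lambda_1$.
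2. Under the traffic alone, the output lies in $\mathcal D_j$ with probability at most $\lambda_2$.

The senders are deterministic if $\rho=0$ and unrestricted if $\rho=\infty$. They have no clock if $b=0$.

**Definition 2.** A rate $R>0$ is achievable if, for every $\lambda>0$ and all large $n$, there is an $(n,\lceil\exp(e^{nR})\rceil,\lambda,\lambda)$ code. The capacity $C_{ID}$ is the supremum of the achievable rates, or zero if there are none.

As in [1], the rate is normalized by the signal length $n$, which fixes the molecule budget of an event.

Let $\mathcal P$ be the set of distributions on $[0,P_{\max}]$ with mean at most $P_{\rm avg}$. For $P\in\mathcal P$, let $I(P)$ be the mutual information across $W$, so that $C=\sup_{\mathcal P}I(P)$. Define
$$J(P)=\int D(W(\cdot|x)\|W_0)\,dP(x)=I(P)+D(PW\|W_0),$$
$$G=G(\alpha,\eta)=\sup_{P\in\mathcal P}\min\{I(P)-\eta,\ J(P)-\alpha\}. \tag{1}$$

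**Theorem 3.** *Let $0<\eta<\alpha$, $0\le b\le\alpha$ and $0\le\rho\le\infty$. Then*
$$C_{ID}=\begin{cases}\big[\,b+\min\{\rho,G\}-\eta\,\big]^+, & G>0,\\[2pt] 0, & G<0.\end{cases} \tag{2}$$

1. *(Strong converse.) Fix $\lambda_1+\lambda_2<1$ and a rate above (2). Then no code of that rate exists for large $n$, even if the receiver knows $m$. If $G<0$, then $N<K$ for large $n$.*
2. *(Immediate reaction.) Every positive rate below (2) is achieved by a receiver that tests the last $n$ counts after each slot. For every value of $\nu$, its first alarm falls in frame $\nu$ with probability $1-o(1)$.*

On the boundary $G=0$ we prove only $C_{ID}\le[b-\eta]^+$. The capacity can jump at this boundary.

The formula can be read as follows. Suppose that each type uses $e^{nr}$ words per clock reading. None of the $K$ foreign signals may resemble one of these words, which requires $r+\eta\le I(P)$. None of the $A$ frames of noise may do so either, which requires $r+\alpha\le J(P)$. Finally, two types may share at most a fraction $1/K$ of their $e^{n(b+r)}$ words, which limits the rate to $b+r-\eta$.

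The expression $G(\cdot,0)$ also governs asynchronous transmission [9], [10], and $G(\alpha,\eta)=G(\alpha-\eta,0)-\eta$. For $b=0$, $\rho=\infty$ and $\alpha\downarrow\eta$, formula (2) tends to $[C-2\eta]^+$. Ahlswede and Dueck [2] obtained this expression for synchronous codes over finite alphabets whose error of the second kind is $e^{-n\eta}$. Their converse also requires an exponentially small error of the first kind.

We next consider an *isolated event*. There is no traffic, and exactly one event occurs, at a uniform time $\nu\in[A]$. If its type is $i$, the output must lie in $\mathcal D_i$ with probability at least $1-\lambda_1$, and in each $\mathcal D_j$, $j\ne i$, with probability at most $\lambda_2$. The senders are as before.

**Theorem 4.** *Let $\alpha\ge0$, $0\le b\le\alpha$, $0\le\rho\le\infty$ and $G=G(\alpha,0)$. The ID capacity for an isolated event is $b+\min\{\rho,G\}$ if $G>0$, and zero if $G<0$. In both cases the strong converse holds for $\lambda_1+\lambda_2<1$.*

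Since $G(0,0)=C$, the case $\alpha=0$, $\rho=\infty$ is the capacity theorem of [1].

No closed form is known for $C$. The event-triggered capacity has one when events are rare enough. For $\lambda_0>0$, let $P^*$ put mass $p=\min\{1,P_{\rm avg}/P_{\max}\}$ on $P_{\max}$ and the rest on $0$, and let
$$J^*=J(P^*)=p\Big[(P_{\max}+\lambda_0)\ln\Big(1+\frac{P_{\max}}{\lambda_0}\Big)-P_{\max}\Big].$$

**Corollary 5.** *Let $\lambda_0>0$, in the model of Theorem 3.*

1. *If $\alpha-\eta\ge D(P^*W\|W_0)$, then $G=J^*-\alpha$.*
2. *If $\alpha<J^*$ and $\eta$ is small enough, deterministic senders with $b=\alpha$ have capacity $\alpha-\eta$.*
3. *For all parameters, $C_{ID}\le J^*$. Moreover, $J^*>C$.*

*Proof.* The function $x\mapsto D(W(\cdot|x)\|W_0)$ is convex, nonnegative and zero at $0$. Hence $J(P)\le J^*$ on $\mathcal P$, and $G\le J^*-\alpha$. Under the condition of part 1, $P^*$ attains this bound. Since $b\le\alpha$, the bound also gives $C_{ID}\le J^*$.

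For part 2, lower $p$ slightly to obtain $P$ with $J(P)>\alpha$ and $I(P)>0$. Then $G>0$ whenever $\eta<I(P)$.

Finally, $C\le J^*$. If $I(P_k)\to J^*$ along some sequence, then $D(P_kW\|W_0)\to0$. Comparing the probabilities of the output $0$ gives $\int e^{-x}dP_k\to1$. This forces $J(P_k)\to0$, a contradiction. ∎

Thus deterministic senders with clocks can approach the largest rate available to any sender. For $P_{\rm avg}=P_{\max}\to\infty$, this rate grows like $P_{\max}\ln P_{\max}$, whereas $C\le1+\ln(1+\lambda_0+P_{\max})$ by the maximum entropy bound. The gain needs the types of foreign events to be independent of their times.

**Corollary 6.** *In the model of Theorem 3, let the traffic be an arbitrary function $m(t)$ of time. Then the capacity is $[\min\{\rho,G\}-\eta]^+$ for every $b$, and the strong converse holds.*

**Corollary 7.** *Let the output be the sum of the released real words and of i.i.d. standard Gaussian noise. Let a word be admissible if $\sum_t x_t^2\le n\,\mathsf{snr}$, where $\mathsf{snr}>0$. Then Theorems 3 and 4 hold with*
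$$G=\min\big\{\tfrac12\ln(1+\mathsf{snr})-\eta,\ \tfrac12\mathsf{snr}-\alpha\big\},$$
*where $\eta=0$ for Theorem 4.*

## III. Proof of Theorems 3 and 4

For an isolated event we set $\eta=0$, $K=1$ and $\kappa=1/A$ throughout.

### A. Achievability

Let $G>0$, $0<R<b+\min\{\rho,G\}-\eta$ and $N=\lceil\exp(e^{nR})\rceil$. Choose $r\in[0,\rho]$, $\varepsilon>0$ and $P\in\mathcal P$ such that
$$R+\varepsilon<b+r-\eta,\qquad r+3\varepsilon<\min\{I(P)-\eta,\ J(P)-\alpha\}. \tag{3}$$
Since $I$ is concave and $J$ is linear, we may mix $P$ with a small mass at $0$ and assume that its mean is below $P_{\rm avg}$. Put $S=\lfloor e^{nr}\rfloor$. For Theorem 3, fix an integer $L\ge1$ with $(L+1)(\alpha-\eta)>\alpha$. For Theorem 4, put $L=1$. An event *meets* frame $t$ if its time is $t+\delta$ with $|\delta|<n$.

*Step 1: a test for each word.* A *pattern* consists of a number $l\in[L]$, shifts $\delta_1,\dots,\delta_l$ with $|\delta_h|<n$, and labels $c_1,\dots,c_l\in[l]$. Draw $X^{(1)},\dots,X^{(l)}$ independently from $P^n$. The pattern determines the law of the counts in a frame met by $l$ events, where event $h$ has shift $\delta_h$ and releases $X^{(c_h)}$. Let $H$ be the sum of these laws over all patterns. Its total mass satisfies $|H|\le L(2nL)^L$. Define
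$$\mathcal A(x)=\big\{y:\ W^n(y|x)>e^{n(r+2\varepsilon)}\big(AW_0^n(y)+KH(y)\big)\big\}.$$
Summing over $y\in\mathcal A(x)$ gives, for every $x$,
$$AW_0^n(\mathcal A(x))+KH(\mathcal A(x))\le e^{-n(r+2\varepsilon)}. \tag{4}$$

Let $X\sim P^n$ and $Y\sim W^n(\cdot|X)$. By (3) and the law of large numbers, with probability $1-o(1)$,
$$W^n(Y|X)\ge e^{n(r+3\varepsilon)}\max\big\{K(PW)^n(Y),\ e^{n\alpha}W_0^n(Y)\big\}.$$
If $\lambda_0=0$, the second term vanishes with probability $1-o(1)$. By Markov's inequality, $H(Y)\le n|H|(PW)^n(Y)$ with probability at least $1-1/n$. Hence $Y\in\mathcal A(X)$ with probability $1-o(1)$. Consequently, there is $\xi_n\to0$ such that the set $\mathcal G$ of admissible words with $W^n(\mathcal A(x)|x)\ge1-\xi_n$ has $P^n(\mathcal G)\ge1/2$ for large $n$.

*Step 2: the code.* Identify $[B]$ with $\mathbb Z_B$. Draw words $X(i,k,s)$, for $i\in[N]$, $k\in\mathbb Z_B$ and $s\in\mathbb Z_S$, independently from $P^n(\cdot|\mathcal G)$. A sender with type $i$ and reading $k$ releases $X(i,k,s)$ for a uniform seed $s$. Put
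$$\mathcal A_{j,k}=\bigcup_{k'\in\{k-1,k,k+1\}}\ \bigcup_{s}\mathcal A(X(j,k',s)).$$
Receiver $j$ raises an alarm at the end of frame $t$ if the counts in that frame lie in $\mathcal A_{j,k(t)}$. The set $\mathcal D_j$ consists of the outputs that cause an alarm. By (4),
$$AW_0^n(\mathcal A_{j,k})+KH(\mathcal A_{j,k})\le3e^{-2n\varepsilon}. \tag{5}$$

*Step 3: one codebook for all traffics.* A *configuration* $\omega$ for $j$ is a list $(i_h,\delta_h,o_h,\sigma_h)_{h\le l}$ with $l\in[L]$, $i_h\ne j$, $|\delta_h|<n$, $|o_h|\le n$ and $\sigma_h\in\mathbb Z_S$. Consider a frame met by exactly $l$ events, where event $h$ has shift $\delta_h$ and releases $X(i_h,k+o_h,s+\sigma_h)$. Let $F_{j,\omega}(k,s)$ be the probability, given the codebook, that its counts lie in $\mathcal A_{j,k}$. We claim that some codebook satisfies
$$\Sigma_{j,\omega}:=\sum_{k,s}F_{j,\omega}(k,s)\le\Delta:=\frac{BSe^{-n\varepsilon}}{K}\qquad\text{for all }j,\omega. \tag{6}$$

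Fix $j$ and $\omega$, and condition on the words of type $j$. The other words are independent, with laws at most $2P^n$. Repeated indices are accounted for by the labels of a pattern. Therefore $\mathbb E F_{j,\omega}(k,s)\le2^LH(\mathcal A_{j,k})$, and (5) gives $\mathbb E\Sigma_{j,\omega}\le3\cdot2^Le^{-n\varepsilon}\Delta$.

Each term of $\Sigma_{j,\omega}$ shares a foreign word with fewer than $L^2$ other terms. Following the colouring method of [16], split the terms into $L^2$ classes, each consisting of independent variables. Then
$$\mathbb E\,e^{\Sigma_{j,\omega}/L^2}\overset{(a)}{\le}\prod_{k,s}\big(\mathbb E\,e^{F_{j,\omega}(k,s)}\big)^{1/L^2}\overset{(b)}{\le}e^{2\mathbb E\Sigma_{j,\omega}/L^2},$$
where $(a)$ is Hölder's inequality over the classes and $(b)$ uses $e^v\le1+2v$ on $[0,1]$. For large $n$, it follows that $\Pr\{\Sigma_{j,\omega}>\Delta\}\le e^{-\Delta/(2L^2)}$. There are $\exp(O(e^{nR}))$ pairs $(j,\omega)$, and $\Delta e^{-nR}\to\infty$ by (3). The union bound proves (6). Fix such a codebook.

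*Step 4: the errors.* Consider receiver $j$ under a traffic $m$ alone. The probability that some frame is met by more than $L$ events is at most $A(2n\kappa)^{L+1}=o(1)$. By (5), the frames met by no event cause an alarm with total probability at most $3e^{-2n\varepsilon}$.

An event that meets frame $t$ has a reading $k(t)+o$ with $|o|\le n$. Independent uniform seeds can be written as $s+\sigma_1,\dots,s+\sigma_l$, with $s$ and the $\sigma_h$ independent and uniform. Bound the probability of each reading by one. The probability that exactly $l$ events meet frame $t$ and cause an alarm there is then at most
$$\sum_{(i_h,\delta_h,o_h)_{h\le l}}\ \prod_{h\le l}(\kappa m_{i_h})\ \frac1{S^{l+1}}\sum_{\sigma_1,\dots,\sigma_l,s}F_{j,\omega}(k(t),s). \tag{7}$$
An epoch contains at most $2A/B$ times. By (6), the sum of (7) over $t$ and $l\in[L]$ is at most
$$L(6n^2)^L\,\kappa\,\frac{2A}{B}\,\frac{\Delta}{S}=2L(6n^2)^Le^{-n\varepsilon}.$$
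Thus $\lambda_2=o(1)$. An isolated event of type $i\ne j$ has each time with probability $\kappa$, so the same estimate applies with $l=1$ and $m_i=1$.

Now add an event of type $j$ at any time $\nu$. Its frame is met by a foreign event with probability at most $2n\kappa=o(1)$, and never in the isolated model. Otherwise the frame causes an alarm with probability at least $1-\xi_n$. An alarm before slot $\nu$ depends only on the traffic and the dark current, so it has probability $o(1)$. This proves achievability in both theorems, and part 2 of Theorem 3. ∎

### B. Three lemmas for the converses

Fix a code with $\gamma=1-\lambda_1-\lambda_2>0$. Round every released intensity down to a multiple of $1/(n^2K)$. This preserves admissibility and does not enlarge supports. The expected number of molecules removed from the whole output is at most $(K+1)/(nK)\le2/n$. Hence each error grows by at most $2/n$. From now on we use the rounded code. The set $\mathcal U$ of pairs (reading, rounded word) satisfies
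$$\ln|\mathcal U|=O(n^2). \tag{8}$$

Consider one event of type $i$ at a uniform time $\nu$, with reading $T$ and word $X$. Let $Y\sim W^n(\cdot|X)$, and put $U=(T,X)$ and $Z=(\nu,Y)$. Let $\pi_i$ and $\Pi_i$ be the laws of $U$ and $Z$. Then $\Pi_i=\pi_iV$, where
$$V(t,y|k,x)=\Pr\{\nu=t\mid T=k\}\,W^n(y|x)$$
does not depend on $i$. Readings of probability below $1/(nB)$ have total probability at most $1/n$. Hence, with probability at least $1-1/n$,
$$V(Z|U)\le nB\,W^n(Y|X)/A. \tag{9}$$

The first lemma bounds the influence of single frames on an arbitrary receiver. It is a form of the second-moment method used in sparse signal detection [17].

Fix a set $\mathcal D$ of outputs and a traffic $m$, possibly zero. Write the output as the sum of the dark counts and the counts due to the individual events. Let $\Xi_t$ be the sum of the dark counts in frame $t$ and the counts due to events of time exactly $t$. The remainder of the output is independent of $\Xi_t$. Let $\varphi(t,y)$ be the probability of $\mathcal D$ when $\Xi_t$ is replaced by $y$. Let $\varphi_0$ be the probability of $\mathcal D$ under the traffic alone. Put
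$$\Gamma_m(t,y)=W_0^n(y)+K\sum_i m_i\Pi_i(t,y).$$

**Lemma 8.** $\displaystyle\sum_z\Gamma_m(z)\,(\varphi(z)-\varphi_0)^2\le n.$

*Proof.* Keep only the cases of zero events and of one event at time $t$. Since $\kappa\le1$, this shows that the law of $\Xi_t$ is at least $e^{-1}\Gamma_m(t,\cdot)$.

For $t$ in one residue class modulo $n$, the variables $\Xi_t$ are independent. The variables $\varphi(t,\Xi_t)-\varphi_0$ are then projections of $\mathbf 1_{\mathcal D}-\varphi_0$ onto mutually orthogonal subspaces of $L^2$. Their second moments sum to at most $\operatorname{Var}[\mathbf 1_{\mathcal D}]\le1/4$. There are at most $n$ classes, and $e/4<1$. ∎

The second lemma is where $G$ enters.

**Lemma 9.** *For every $\varepsilon>0$ there are strictly positive distributions $q_n$ on frames with the following property. Uniformly over admissible $x$, if $Y\sim W^n(\cdot|x)$, then with probability $1-o(1)$,*
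$$W^n(Y|x)\le e^{n(G+\varepsilon)}\big(AW_0^n(Y)+Kq_n(Y)\big). \tag{10}$$

*Proof.* For inputs in $[0,P_{\max}]$, the channel law is bounded by the summable function $\bar w(y)=e^{P_{\max}}W(y|P_{\max})$. Choose $y_0\ge1$ with $\sum_{y\ge y_0}\bar w(y)\le\varepsilon/4$. For $P\in\mathcal P$, round $PW(y)$ up to a positive multiple of $\varepsilon/(4y_0)$ if $y<y_0$, and replace it by $\bar w(y)$ otherwise. Normalize the result to a distribution $q_P$.

Only finitely many distributions $q_P$ arise. They satisfy $PW\le e^{\varepsilon/2}q_P$. Moreover, $W(\cdot|v)\le c\,q_P$ for all $v\in[0,P_{\max}]$, with $c$ independent of $P$. Let $q_n$ be the uniform mixture of the distinct products $q_P^n$.

Let $P\in\mathcal P$ be the empirical distribution of $x$. By (1), either $I(P)\le G+\eta$ or $J(P)\le G+\alpha$.

In the first case, $\ln(W^n(Y|x)/q_P^n(Y))$ has mean $nI(P)+nD(PW\|q_P)\le n(G+\eta+\varepsilon/2)$. Its variance is at most $n\max_{0\le v\le c}v\ln^2v$.

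In the second case, $\ln(W^n(Y|x)/W_0^n(Y))$ has mean $nJ(P)\le n(G+\alpha)$. For $\lambda_0>0$, its variance is $\sum_t(x_t+\lambda_0)\ln^2(1+x_t/\lambda_0)=O(n)$. For $\lambda_0=0$, finiteness of $J(P)$ forces $x=0$, and the variable is zero.

In both cases, Chebyshev's inequality gives (10). ∎

The third lemma constructs the masking traffic. It holds for any channel. For a noiseless channel, it corresponds to the counting of "own subsets" in cover-free families [18].

**Lemma 10.** *Let $V$ be a channel with finite input alphabet $\mathcal U$, let $\pi_1,\dots,\pi_N$ be input distributions, and let $\Pi_i=\pi_iV$. Let $M$ be uniform on $[N]$, $U\sim\pi_M$ and $Z\sim V(\cdot|U)$. For every integer $d\ge1$ there are vectors $m^1,\dots,m^N\ge0$, with $m^j_j=0$ and $\sum_i m^j_i\le1$, such that for all $\theta>0$ and $\ell\ge1$,*
$$\Pr\Big\{V(Z|U)\le\theta\,\Pi_M(Z),\ \ \Pi_M(Z)>\ell^2\Big(\ell+\frac\theta d\Big)\sum_i m^M_i\Pi_i(Z)\Big\}\le\frac3\ell+\frac{|\mathcal U|^d}{N}.$$

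*Proof.* Given $M$, draw $\mathbf U=(U_1,\dots,U_d)$ i.i.d. from $\pi_M$. Let $U=U_h$ for an independent uniform index $h$, and draw $Z$ from $V(\cdot|U)$. The triple $(M,U,Z)$ has the required law. Define
$$w_i=\Pr\{M=i\mid\mathbf U\},\qquad m^j_i=\mathbb E[w_i\mid M=j]\quad(i\ne j),$$
$$\widehat\Pi=\frac1d\sum_{a=1}^dV(\cdot|U_a),\qquad\widetilde\Pi=\sum_{i\ne M}w_i\Pi_i .$$

First, given $(M,h,U,Z)$, the other $U_a$ still have law $\pi_M$. By Markov's inequality, except with probability $1/\ell$,
$$\widehat\Pi(Z)\le V(Z|U)/d+\ell\,\Pi_M(Z). \tag{11}$$

Second, given $(\mathbf U,Z)$, the message $M$ has law $w$. Order the messages by decreasing $\Pi_i(Z)$, breaking ties by index. The messages whose predecessors have total weight below $1/\ell$ form an initial segment, of weight at most $1/\ell+\max_iw_i$. If $M$ lies outside this segment, then
$$\widetilde\Pi(Z)\ge\Pi_M(Z)/\ell. \tag{12}$$
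We have $\mathbb E\max_iw_i=\frac1N\sum_{\mathbf u}\max_i\pi_i^d(\mathbf u)\le|\mathcal U|^d/N$. So (12) fails with probability at most $1/\ell+|\mathcal U|^d/N$.

Third, given $(M,\mathbf U)$, the output $Z$ has law $\widehat\Pi$. Hence the law of $\mathbf U$ given $(M,Z)$ has density $\widehat\Pi(Z)/\Pi_M(Z)$ with respect to $\pi_M^d$. It follows that
$$\mathbb E\Big[\frac{\widetilde\Pi(Z)}{\widehat\Pi(Z)}\,\Big|\,M,Z\Big]\le\frac{\sum_i m^M_i\Pi_i(Z)}{\Pi_M(Z)} .$$
By Markov's inequality, except with probability $1/\ell$,
$$\frac{\widetilde\Pi(Z)}{\widehat\Pi(Z)}\le\ell\,\frac{\sum_i m^M_i\Pi_i(Z)}{\Pi_M(Z)}. \tag{13}$$

If $V(Z|U)\le\theta\,\Pi_M(Z)$, then (11) and (12) bound the left side of (13) from below by $1/(\ell(\ell+\theta/d))$. So the event in the lemma can occur only if one of (11)–(13) fails. ∎

### C. Converse of Theorem 3

Fix $\varepsilon>0$ and put
$$\theta=3n^4B\,e^{n(\min\{\rho,G\}+\varepsilon)},\qquad d=\lceil8n^4\theta/K\rceil .$$
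We may assume $N\ge K$. Take the vectors $m^j$ of Lemma 10. Confront receiver $j$ with the traffic
$$m_i=\frac{m^j_i}2+\frac1{2N},\qquad i\ne j, \tag{14}$$
and write $\Gamma_j$ for the corresponding $\Gamma_m$. This traffic depends only on the encoders, so the receiver may be assumed to know it. Call $z$ *visible* for $j$ if $\Pi_j(z)>n^{-2}\Gamma_j(z)$, and let $\mathcal V_j$ be the set of visible points.

*Step 1: the signal must be visible with positive probability.* Define $\varphi$ and $\varphi_0$ from $\mathcal D_j$ and the traffic (14). Then
$$\begin{aligned}\gamma-\frac4n&\overset{(a)}{\le}\kappa+\sum_z\Pi_j(z)(\varphi(z)-\varphi_0)\\&\overset{(b)}{\le}\kappa+\Pi_j(\mathcal V_j)+\Big(\sum_{z\notin\mathcal V_j}\Pi_j(z)(\varphi(z)-\varphi_0)^2\Big)^{1/2}\\&\overset{(c)}{\le}\kappa+\Pi_j(\mathcal V_j)+n^{-1/2}.\end{aligned}$$
Here $(a)$ holds because a foreign event has time exactly $\nu$ with probability at most $\kappa$. Step $(b)$ is the Cauchy–Schwarz inequality, and $(c)$ is Lemma 8. Averaging over $j$, with $(M,U,Z)$ as in Lemma 10, we obtain
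$$\Pr\{Z\in\mathcal V_M\}\ge\gamma-o(1). \tag{15}$$

*Step 2: a visible signal carries little information beyond its type.* Let $\bar\Pi=\frac1N\sum_i\Pi_i$ be the law of $Z$. If $Z\in\mathcal V_M$, then (14) gives
$$n^2\Pi_M(Z)>W_0^n(Y)+\frac K2\Big(\bar\Pi(Z)-\frac{\Pi_M(Z)}N\Big).$$
Since $N\ge K$, this implies $W_0^n(Y)+K\bar\Pi(Z)\le3n^2\Pi_M(Z)$.

The function $(t,y)\mapsto q_n(y)/A$ is a probability distribution. By Markov's inequality, $q_n(Y)/A\le n\bar\Pi(Z)$ except with probability $1/n$. We combine these bounds with Lemma 9. Outside an event of probability $o(1)$,
$$Z\in\mathcal V_M\quad\Longrightarrow\quad W^n(Y|X)/A\le3n^3e^{n(G+\varepsilon)}\,\Pi_M(Z). \tag{16}$$

Suppose that $G<0$, and take $\varepsilon<-G$. Given $(M,\nu,X)$, the function $A\,\Pi_M(\nu,\cdot)$ is a probability distribution. Hence $\Pi_M(Z)\le nW^n(Y|X)/A$ except with probability $1/n$. For large $n$, this is incompatible with the conclusion of (16). So $\Pr\{Z\in\mathcal V_M\}=o(1)$, contradicting (15). Therefore $N<K$ when $G<0$.

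Now let $G$ be arbitrary. We always have $V(Z|U)\le\Pi_M(Z)/\pi_M(U)$. If $\rho<\infty$, the support of $\pi_M$ has at most $Be^{n\rho}$ points. In that case $V(Z|U)\le nBe^{n\rho}\,\Pi_M(Z)$ except with probability $1/n$. Together with (9) and (16), this shows that, outside an event of probability $o(1)$,
$$Z\in\mathcal V_M\quad\Longrightarrow\quad V(Z|U)\le\theta\,\Pi_M(Z). \tag{17}$$

*Step 3: such a signal is masked if $N$ is large.* Since $\eta>0$ and $\theta/d\le K/(8n^4)$, we have $n^2(n+\theta/d)\le K/(2n^2)$ for large $n$. By (14), a visible $Z$ therefore satisfies
$$\Pi_M(Z)>\frac K{2n^2}\sum_i m_i^M\Pi_i(Z)\ge n^2\Big(n+\frac\theta d\Big)\sum_i m^M_i\Pi_i(Z).$$
By (17) and Lemma 10 with $\ell=n$,
$$\Pr\{Z\in\mathcal V_M\}\le o(1)+|\mathcal U|^d/N .$$
Comparing with (15), and recalling the assumption $N\ge K$, we get $N\le\max\{K,\ 2|\mathcal U|^d/\gamma\}$ for large $n$. By (8),
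$$\frac1n\ln\ln N\le\big[\,b+\min\{\rho,G\}-\eta+\varepsilon\,\big]^++o(1).$$
Since $\varepsilon$ is arbitrary, Theorem 3 follows, as does the bound stated for $G=0$. ∎

### D. Converse of Theorem 4

We adapt the truncated sampling argument of [14], [15] to the norm supplied by Lemma 8. Put $\Gamma(t,y)=W_0^n(y)+q_n(y)/A$ and $\|f\|^2=\sum_zf(z)^2/\Gamma(z)$.

Take any set $\mathcal D$, and define $\varphi$ with $m=0$. Under an event of type $i$, the probability of $\mathcal D$ is $\varphi_0+\sum_z\Pi_i(z)(\varphi(z)-\varphi_0)$. By Lemma 8 and the Cauchy–Schwarz inequality, every $f$ satisfies
$$\Big|\sum_zf(z)(\varphi(z)-\varphi_0)\Big|\le\sqrt{n+1}\,\|f\|. \tag{18}$$

Let $G<0$ and $\varepsilon<-G$. By Lemma 9, removing mass $o(1)$ from $\Pi_i$ leaves a function $f_i\le e^{n(G+\varepsilon)}\Gamma$. Then $\|f_i\|^2\le e^{n(G+\varepsilon)}$. By (18), every type gives $\mathcal D$ the probability $\varphi_0+o(1)$. Hence $N=1$ for large $n$.

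Let $G>0$. Put $\theta=nBe^{n(G+\varepsilon)}$ and $V'(z|u)=V(z|u)\mathbf 1\{V(z|u)\le\theta\,\Gamma(z)\}$. By (9) and (10), $\Pi_i-\pi_iV'$ has mass $o(1)$. Also $\|V'(\cdot|u)\|^2\le\theta$ for all $u$.

Draw $d=\lceil n^2\theta\rceil$ inputs independently from $\pi_i$. The average of their functions $V'(\cdot|u)$ has mean squared distance at most $\theta/d$ from $\pi_iV'$. So we can assign to each type a list in $\mathcal U^d$ whose average is within $1/n$ of $\pi_iV'$. By (18), two types with the same list give every set $\mathcal D$ the same probability up to $o(1)$. This contradicts $\gamma>0$. Hence $N\le|\mathcal U|^d$, and the rate is at most $b+G+\varepsilon+o(1)$.

If $\rho<\infty$, we may instead take $d=\lceil n^2Be^{n\rho}\rceil$. Since $\pi_i$ has at most $Be^{n\rho}$ atoms, the empirical distribution of $d$ samples has expected $\ell_1$ distance at most $1/n$ from $\pi_i$. The same counting bounds the rate by $b+\rho+o(1)$. ∎

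### E. Proofs of Corollaries 6 and 7

*Corollary 6.* For achievability, ignore the clock and use the code of Section III-A with $B=1$. Then (6) bounds (7) separately for each frame. The weights $m_{i_h}$ may therefore depend on time, and the sum over frames is bounded as before.

For the converse, Lemma 8 and the bounds (15) and (16) hold unchanged with $m(t)$ in place of $m$. For each $t$, apply Lemma 10 to the channel $W^n$ and the laws of $X$ given $(M,\nu)=(i,t)$. Use the resulting vectors $m^j(t)$ in (14). These input laws have at most $3e^{n\rho}$ atoms, and their output laws are $A\,\Pi_i(t,\cdot)$. Hence (17) is replaced by $W^n(Y|X)\le\theta A\,\Pi_M(Z)$, with $\theta=3n^3e^{n(\min\{\rho,G\}+\varepsilon)}$. Step 3, averaged over $t$, now gives the bound without $b$. ∎

*Corollary 7.* Replace mass functions of outputs by densities, and dark counts by the noise. Apart from superposition, which remains valid, the Poisson law was used in three places.

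1. In (3), take $P$ centred Gaussian with variance $v$ slightly below $\mathsf{snr}$. Then $I(P)=\frac12\ln(1+v)$ and $J(P)=v/2$.
2. Round the letters towards zero to multiples of $1/(n^2K)$. The total signal changes by a vector of expected Euclidean norm at most $2/n$, which bounds the change of each error. The estimate (8) still holds.
3. In Lemma 9, let $q_n$ be i.i.d. centred Gaussian with variance $1+\mathsf{snr}$. The log-likelihood ratios against $q_n$ and $W_0^n$ have means at most $\frac n2\ln(1+\mathsf{snr})$ and $\frac n2\mathsf{snr}$. Their variances are $O(n)$, so (10) follows. ∎

## IV. Conclusions

We determined the ID capacity of the DTPC, with a strong converse, when event times are unknown and sparse foreign traffic must be ignored. Only the boundary $G=0$ is left open in this model. The synchronous result of [1] is the case of one event at a known time. When event types are independent of event times, a clock can replace local randomness and can raise the rate above the Shannon capacity. When the traffic varies arbitrarily in time, the clock gives no gain.

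The analysis assumes a memoryless channel, independent senders that react at once, and $\eta<\alpha$, so that a typical signal does not collide. Dense traffic, intersymbol interference, and senders that may wait or remember earlier events remain open.
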